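# A Short Proof of the Vertex Crossing Bound for Sampling on Metric Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The timestep splitting scheme of Dwaraknath and Ying simulates a diffusion on a metric graph by restarting an Euler–Maruyama step whenever it reaches a vertex. Their main theorem bounds the number $M$ of vertex crossings in one step by $\mathbb P[M>k]\le e^{-(k-\gamma)^2/(4k)}$, where $\gamma$ measures the strength of the drift relative to the noise. Their proof compares two stopping times and then quotes the Laurent–Massart inequality. We give a proof of a few lines that quotes no tail inequality and uses no stopping time or Laplace transform. We differentiate the Gaussian measure of a ball once, and the exponent appears as the area of a triangle. The bound holds for $k\ge\gamma$. This condition is implicit in the original proof but missing from the original statement, and we show that it cannot be dropped.

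## 1 Introduction

A metric graph is a network whose edges are real intervals, so that a particle can sit anywhere along an edge (Kuchment, 2004). A diffusion on such a network follows a one-dimensional stochastic differential equation (SDE) inside each edge and chooses among the incident edges at a vertex. These processes are well understood through their generators (Kostrykin et al., 2012) and their SDEs (Freidlin & Sheu, 2000).

To simulate them, one must decide what happens when a step passes through a vertex. Anagnostakis (2025) and Basti et al. (2026) use random walks on grids that contain the vertices, so that no step overshoots. Dwaraknath & Ying (2025) keep Gaussian steps, cut a step at the vertex, and spend the leftover time on a randomly chosen edge. The leftover step may itself need to be cut, so termination requires proof. Their Theorem 2 supplies it, with an exponential bound on the number of crossings.

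The only earlier proof of this theorem that we know is the original one. It builds a remaining-time process from a random sequence of edges and identifies the crossing count with a stopping time by induction. It then dominates this process by a second one, whose stopping time is governed by a chi-squared variable. The tail estimate itself is imported from Laurent & Massart (2000, Lemma 1). The usual direct derivation of that estimate computes a Laplace transform, applies Markov's inequality, chooses a free parameter, and bounds a logarithm by its Taylor polynomial; see, for example, Barvinok (2005, Section 2).

In this note, we replace the comparison of processes by one inclusion of events, and the tail inequality by one differentiation. The idea of reducing to a sum of squared Gaussians belongs to Dwaraknath and Ying. The differential inequality we use is also known: it is a bound of Mills ratio type (compare Zlatanov, 2024), and it can be read off the classical series for the incomplete gamma function (DLMF, Eq. 8.7.1). Our contribution is the short route from the algorithm to the theorem. No cited result is used in the proofs.

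### 1.1 Outline

Section 2 fixes notation. Section 3 recalls the scheme and states the results, and Section 4 discusses their scope. The proofs are in Appendix A, and the whole proof of the main theorem is Section A.1.1.

### 1.2 Contributions

- We give a short, self-contained proof of the crossing bound with its original constant (Theorem 1). It allows drifts of either sign and any rule for choosing edges.
- We show that the bound is false without a restriction on $k$ (Section A.2.1), and that it holds for every real $k\ge\max\{1,\gamma\}$ (Section A.2.2).
- We deduce explicit forms of the two companion results of Dwaraknath and Ying (Theorem 2 and Corollary 1).

## 2 Background

### 2.1 Metric Graphs

As in the original theorem, we work with a single vertex.

**Definition 1 (Star Metric Graph).** Given a finite set $E$ of edges, take one copy of $[0,\infty)$ for each $e\in E$ and identify all the origins to a vertex $v$. We write $(e,x)$ for the point of edge $e$ at distance $x$ from $v$.

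### 2.2 Brownian Motions on Metric Graphs

The process to be simulated is specified by a drift $\mu_e(x)$ and a diffusion coefficient $\sigma_e(x)>0$ on each edge, together with a probability vector $b_v=(b_{ve})_{e\in E}$ for leaving the vertex. Only the values of the coefficients at $v$ matter here, so we abbreviate $\mu_e:=\mu_e(0)$ and $\sigma_e:=\sigma_e(0)$. For a timestep $\Delta t>0$, set

$$
\gamma:=\Delta t\cdot\max_{e\in E}\frac{\mu_e^2}{\sigma_e^2}.
$$

## 3 Vertex Crossings of the Timestep Splitting Euler–Maruyama Scheme

Suppose that the particle leaves $v$ along $e$ with noise $W\sim\mathcal N(0,1)$. The scheme places it at $\mu_e s+\sigma_e\sqrt s\,|W|$ after time $s$. If $\mu_e<0$, this curve returns to the vertex at time $\sigma_e^2W^2/\mu_e^2$, and any time left over is spent on a new attempt. The resulting loop is as follows, where $h$ is the time remaining.

> **Algorithm 1** (Algorithm 1 of Dwaraknath & Ying, 2025, on input $(e,0)$)
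>
> 1. $h\gets\Delta t$ and $M\gets0$.
> 2. **while** $h>0$ **do**
> 3. $\qquad M\gets M+1$, and draw an independent $W_M\sim\mathcal N(0,1)$.
> 4. $\qquad X\gets\mu_eh+\sigma_e\sqrt h\,|W_M|$.
> 5. $\qquad$**if** $X\ge0$ **then return** $(e,X)$.
> 6. $\qquad$Redraw $e$ from $b_v$.
> 7. $\qquad h\gets h-\sigma_e^2W_M^2/\mu_e^2$.

Line 7 is the original update $h\gets(1-\alpha)h$ with the value of $\alpha$ substituted. We read it as $h\gets-\infty$ if $\mu_e=0$. In line 4 we have set the starting position, written $\widetilde X_1$ in the original, to $0$. One may prefer to charge the elapsed time to the edge just traversed, by exchanging lines 6 and 7. All our statements and proofs hold for both orders.

The final value of $M$, which is the number of passes through the loop, is called the number of vertex crossings.

**Theorem 1 (Tail bound for vertex crossings; Dwaraknath & Ying, 2025, Theorem 2).** *For every positive integer $k\ge\gamma$,*

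$$
\mathbb P[M\le k]\ \ge\ 1-e^{-\frac{(k-\gamma)^2}{4k}}. \tag{1}
$$

*In particular, Algorithm 1 terminates almost surely.*

The original statement says "for all $k>0$", and in that form it is false (Section A.2.1). The original proof treats $k$ as a number of degrees of freedom, and it substitutes $x=(k-\gamma)^2/(4k)$ into the threshold $k-2\sqrt{kx}$. The result equals $\gamma$ exactly when $k\ge\gamma$. Theorem 1 therefore covers the entire range in which that proof applies. For completeness, Section A.2.2 treats noninteger $k$ as well.

When the timestep is small, one pass usually suffices.

**Theorem 2 (Probability of a single crossing).** *We have*

$$
\mathbb P[M=1]\ \ge\ \max\left\{1-\sqrt{2\gamma/\pi},\ \ e^{-\gamma}/\sqrt2\right\}.
$$

*Hence, for $\delta\in(0,1)$, the condition $\gamma\le\pi\delta^2/2$ guarantees $\mathbb P[M=1]\ge1-\delta$.*

This contains the bound $\Omega(e^{-\gamma})$ of Dwaraknath & Ying (2025, Theorem 3). The timestep rule stated there, $\gamma=O(\log\frac1{1-\delta})$, is not sufficient as $\delta\to0$. Section A.2.1 shows that the order $\delta^2$ is needed.

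**Corollary 1 (Convergence of the jump probabilities).** *Suppose that the starting edge is drawn from $b_v$, and let $\widetilde e$ be the final edge. Then, for every $i\in E$,*

$$
\bigl|\mathbb P[\widetilde e=i]-b_{vi}\bigr|\le\sqrt{2\gamma/\pi},
$$

*which tends to $0$ as $\Delta t\to0$.*

The initial draw from $b_v$ is also assumed in the original proof of this corollary.

## 4 Conclusion, Limitations and Future Work

The crossing bound rests on two facts. More than $k$ crossings force the first $k$ noise variables into a ball of squared radius $\gamma$. The Gaussian measure of a ball in $\mathbb R^k$, as a function of its squared radius $t\le k$, has logarithmic derivative at least $(k-t)/(2k)$.

Like the original theorem, our results concern one step on a star graph. They do not establish convergence of the simulated paths to the diffusion. On a graph with finite edges, a pass can also end at the far endpoint of an edge. It would be useful to have an equally short bound for that setting in terms of the edge lengths.

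## References

A. Anagnostakis. General diffusions on metric graphs as limits of space-time Markov chains. arXiv:2507.23724, 2025.

A. Barvinok. *Math 710: Measure Concentration*. Lecture notes, University of Michigan, 2005.

A. Basti, J. Berry, and F. Camilli. Markov chain approximation of sticky diffusions and Hamilton–Jacobi–Bellman equations on networks. arXiv:2607.26709, 2026.

DLMF. *NIST Digital Library of Mathematical Functions*, Chapter 8: Incomplete Gamma and Related Functions.

R. V. Dwaraknath and L. Ying. Sampling on metric graphs. arXiv:2512.02175, 2025.

M. Freidlin and S.-J. Sheu. Diffusion processes on graphs: stochastic differential equations, large deviation principle. *Probability Theory and Related Fields*, 116(2):181–220, 2000.

V. Kostrykin, J. Potthoff, and R. Schrader. Brownian motions on metric graphs. *Journal of Mathematical Physics*, 53(9):095206, 2012.

P. Kuchment. Quantum graphs: I. Some basic structures. *Waves in Random Media*, 14(1):S107–S128, 2004.

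B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 28(5):1302–1338, 2000.

N. Zlatanov. A method for bounding tail probabilities. arXiv:2402.13662, 2024.

## A Appendix

### A.1 Proofs of Theorems

If $\gamma=0$, the first pass returns at line 5 and all three results are immediate, so assume $\gamma>0$. We draw $W_1,W_2,\dots$ in advance, so that they are defined even after the loop ends.

#### A.1.1 Tail Bound for Vertex Crossings

*Proof of Theorem 1.* Whatever the edge, line 7 in pass $i$ lowers $h$ by at least $\Delta t\,W_i^2/\gamma$. Pass $k+1$ begins only if the first $k$ decrements total less than $\Delta t$. Therefore

$$
M>k\quad\Longrightarrow\quad W_1^2+\dots+W_k^2<\gamma. \tag{2}
$$

For $t>0$, rescaling the Gaussian integral to the unit ball of $\mathbb R^k$ gives

$$
F_k(t):=\mathbb P\bigl[W_1^2+\dots+W_k^2<t\bigr]=\Bigl(\frac t{2\pi}\Bigr)^{k/2}\int_{|z|<1}e^{-t|z|^2/2}\,dz. \tag{3}
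$$

The prefactor has logarithmic derivative $k/(2t)$. The integral has logarithmic derivative at least $-1/2$, because differentiating in $t$ multiplies its integrand by $-|z|^2/2\in[-1/2,0]$. Hence, for $0<t\le k$,

$$
(\log F_k)'(t)\ \ge\ \frac{k-t}{2t}\ \ge\ \frac{k-t}{2k}.
$$

Integrating from $\gamma$ to $k$ and using $F_k(k)\le1$, we obtain

$$
\log F_k(\gamma)\ \le\ -\int_\gamma^k\frac{k-t}{2k}\,dt\ =\ -\frac{(k-\gamma)^2}{4k}. \tag{4}
$$

By (2), $\mathbb P[M>k]\le F_k(\gamma)$, which proves (1). Letting $k\to\infty$ gives almost sure termination. $\square$

#### A.1.2 Probability of a Single Crossing

*Proof of Theorem 2.* If $|W_1|\ge\sqrt\gamma$, then $\sigma_e\sqrt{\Delta t}\,|W_1|\ge|\mu_e|\Delta t$, so the first pass returns and $M=1$. The standard normal density is at most $1/\sqrt{2\pi}$, so

$$
\mathbb P\bigl[|W_1|<\sqrt\gamma\bigr]\le\sqrt{2\gamma/\pi}. \tag{5}
$$

This gives the first bound and the assertion about $\delta$. For the second bound, use $(\sqrt\gamma+u)^2/2\le\gamma+u^2$:

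$$
\mathbb P\bigl[|W_1|\ge\sqrt\gamma\bigr]=\sqrt{\frac2\pi}\int_0^\infty e^{-(\sqrt\gamma+u)^2/2}\,du\ \ge\ \sqrt{\frac2\pi}\,e^{-\gamma}\int_0^\infty e^{-u^2}\,du=\frac{e^{-\gamma}}{\sqrt2}.\qquad\square
$$

#### A.1.3 Convergence of the Jump Probabilities

*Proof of Corollary 1.* When $|W_1|\ge\sqrt\gamma$, the first pass returns the starting edge. By (5), $\widetilde e$ therefore differs from a random edge of law $b_v$ with probability at most $\sqrt{2\gamma/\pi}$. $\square$

### A.2 The Range of $k$

This section is not needed for the proofs above.

#### A.2.1 A Counterexample to the Unrestricted Statement

Take a single edge with $\sigma_e=1$, $\mu_e=-\sqrt\gamma<0$, and $\Delta t=1$. Pass $i$ gives $X<0$ exactly when $W_i^2/\gamma<h$, that is, exactly when line 7 would leave $h$ positive. So (2) is an equivalence, and $\mathbb P[M>k]=F_k(\gamma)$ for every positive integer $k$.

Fix such a $k$ and let $\gamma=9k$. Markov's inequality gives

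$$
\mathbb P[M\le k]=\mathbb P\bigl[W_1^2+\dots+W_k^2\ge9k\bigr]\le\tfrac19,
$$

whereas the right side of (1) is $1-e^{-16k}$. Thus the hypothesis $k\ge\gamma$ cannot be dropped. For $0<k<1$ we always have $\mathbb P[M\le k]=0$, so (1) also fails there unless $k=\gamma$.

In the same example, $\mathbb P[M>1]=F_1(\gamma)\sim\sqrt{2\gamma/\pi}$ as $\gamma\to0$. The condition $\gamma\le\pi\delta^2/2$ in Theorem 2 is therefore asymptotically sharp.

#### A.2.2 Noninteger Thresholds

We show that (1) holds for every real $k\ge\max\{1,\gamma\}$. As before, we may assume $\gamma>0$. Let $n=\lfloor k\rfloor$. The implication (2) holds for every positive integer, so $\mathbb P[M>k]=\mathbb P[M>n]\le F_n(\gamma)$.

The average of $|z|^2$ over the unit ball of $\mathbb R^n$ is $a:=n/(n+2)$. Integrating the pointwise inequality $(|z|^2-a)(e^{-t|z|^2/2}-e^{-ta/2})\le0$ over this ball gives

$$
\int_{|z|<1}|z|^2e^{-t|z|^2/2}\,dz\ \le\ a\int_{|z|<1}e^{-t|z|^2/2}\,dz.
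$$

Differentiating (3) in dimension $n$ now yields $2(\log F_n)'(t)\ge n/t-a$. By the AM–GM inequality and $k<n+1$,

$$
\frac nt+\frac tk\ \ge\ 2\sqrt{\frac n{n+1}}\ \ge\ \frac{2(n+1)}{n+2}\ =\ 1+a,
$$

where the second inequality follows from $n(n+2)^2-(n+1)^3=n^2+n-1>0$. Hence $(\log F_n)'(t)\ge(k-t)/(2k)$ for all $t>0$. Integrating from $\gamma$ to $k$ as in (4) gives $F_n(\gamma)\le e^{-(k-\gamma)^2/(4k)}$, which proves (1). $\square$
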